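\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}

\DeclareMathOperator{\vcdim}{VCdim}
\newcommand{\x}{\mathbf{x}}
\newcommand{\co}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Permutations as rows of dominoes\\ to count the partitions of decision stumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision stumps are the smallest non-trivial decision trees, yet it is not obvious in how many ways they can split a sample. For $m$ examples with $\ell$ real-valued features, Leboeuf, LeBlanc and Marchand bounded this number by $\frac12\sum_{k=1}^{m-1}\min\{2\ell,\binom mk\}$. They showed that the bound is attained in three ranges of the parameters, and deduced the exact VC dimension of stumps. Their proof uses a different construction in each range, one of which rests on Hall's theorem and on the Hamiltonicity of odd graphs. We replace the three constructions by one elementary exchange argument that calls on no outside result. The argument works for every $m$ and $\ell$, so it also proves their conjecture that the bound is always attained.
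\end{abstract}

\section{Introduction}

A decision stump classifies an example by comparing one of its features to a threshold. Stumps are common weak learners in boosting, and every internal node of a decision tree acts like one. The number of ways in which they can split a sample is therefore a basic quantity in the generalization theory of both models.

\citet[Theorem~7]{leboeuf2020} gave an upper bound on this number for $m$ examples with $\ell$ real-valued features. They proved it exact when $2\ell\le m$, when $2\ell\ge\binom{m}{\lfloor m/2\rfloor}$, and when $m\le 7$, and they conjectured that it is exact in general. The bound itself is a short count. The difficulty lies in attaining it, which requires $\ell$ orderings of the sample whose initial and final segments repeat as little as possible, for all lengths at once. Our aim is a simple proof that such orderings exist.

The idea is to choose the segments first and the orderings last. We write down sets with the desired multiplicities and pair them into \emph{dominoes}, looking only at their sizes. Exchanging two elements along a walk then lets us make the two halves of every domino disjoint. At that point the dominoes line up into orderings. This proves the theorem and the conjecture together.

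\section{Related Work}

For stumps in which the labels of the two leaves are fixed in advance, \citet{gey2018} showed that the VC dimension is the largest $d$ with $\ell\ge\binom{d}{\lfloor d/2\rfloor}$. Only initial segments matter in that problem. With free labels, each ordering must supply useful segments at both of its ends.

\citet{leboeuf2020} treated free labels by three separate constructions. For $2\ell\le m$ they use cyclic shifts, and for $m\le7$ they list tables of permutations. For $2\ell\ge\binom{m}{\lfloor m/2\rfloor}$ they first group the $\lfloor m/2\rfloor$-subsets into disjoint pairs, using the Hamiltonian cycles of \citet{mutze2018} when $m$ is odd and treating the Petersen graph by hand. They then reach the smaller subsets by an induction based on Hall's theorem. The extended version of their paper \citep{leboeuf2022} has the same three ranges, uses the same cycles, and leaves the conjecture open. We know of no other published proof.

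Classical results can shorten the last of these constructions. The pairs exist because a connected vertex-transitive graph has a matching that misses at most one vertex \citep[Section~3.5]{godsil2001}, and the induction can be replaced by a symmetric chain decomposition \citep{debruijn1951}. This route still imports two theorems, and it covers only one of the three ranges.

On the combinatorial side, the closest work concerns the theorem of \citet{baranyai1975}, which divides the $k$-subsets of a set into almost regular families. Balancing such families by exchanging two elements, with an auxiliary graph deciding where to exchange, is a known technique; see in particular the elementary proof of \citet{bryant2016}. We borrow this technique. What we add is the encoding of orderings by dominoes, together with a second kind of exchange, between a set and its complement, which preserves the condition that lets the dominoes line up.

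\section{Definitions and notation}

We use the setting of \citet{leboeuf2020}. Let $m,\ell\ge1$ and $[m]=\{1,\dots,m\}$. A sample $S$ consists of examples $\x_1,\dots,\x_m\in\mathbb R^\ell$, which we identify with their indices, and $x^i_j$ is feature $i$ of example $j$. For $A\subseteq[m]$ we write $\co A=[m]\setminus A$.

A \emph{rule} is a condition of the form $x^i\le\theta$ or $x^i>\theta$. In a binary decision tree, each internal node sends an example to the left if it satisfies the node's rule and to the right if it does not, and each leaf outputs a label. A \emph{tree class} $T$ consists of all trees of a given shape, and $L_T$ is their number of leaves. The \emph{decision stumps} form the class with $L_T=2$.

\begin{definition}[Partitioning functions]
A tree \emph{realizes} the partition of $S$ obtained by grouping the examples that receive the same label. We denote by $\pi^c_T(m)$ the maximum, over samples of size $m$, of the number of partitions into $c$ non-empty parts realized by trees of $T$ with labels in $[c]$.
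\end{definition}

With $n$ available labels, the \emph{growth function} $\tau_T(m)$ is the maximum number of labelings that $T$ produces on a sample of size $m$. For $n=2$, the \emph{VC dimension} $\vcdim T$ is the largest $m$ with $\tau_T(m)=2^m$.

\section{Dominoes as a framework}
\label{sec:framework}

We begin, as \citet{leboeuf2020} do, by replacing features with permutations. An \emph{end} of a permutation of $[m]$ is the set of its first $k$ entries or of its last $k$ entries, for some $0\le k\le m$. Sorting $S$ by feature $i$, with ties broken arbitrarily, gives a permutation $\sigma^i$, and the examples satisfying a rule on that feature form an end of $\sigma^i$. Conversely, any permutations $\sigma^1,\dots,\sigma^\ell$ come from the \emph{rank sample} defined by $x^i_{\sigma^i_j}=j$, on which each of their ends is selected by a rule.

Let $e_k$ be the number of distinct $k$-sets among the ends of $\sigma^1,\dots,\sigma^\ell$. A partition into two parts is determined by either part, so the class $T$ of stumps satisfies
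\begin{equation}\label{eq:ends}
  \pi^2_T(m)=\max_{\sigma^1,\dots,\sigma^\ell}\ \frac12\sum_{k=1}^{m-1}e_k .
\end{equation}
Since a permutation has at most two ends of each size, we also have
\begin{equation}\label{eq:upper}
  e_k\le\min\left\{2\ell,\binom mk\right\}.
\end{equation}

Now observe that deleting one entry of a permutation leaves two disjoint ends whose sizes add up to $m-1$. For instance, $[1\ 3\ 2]$ yields the pairs $(\varnothing\,|\,23)$, $(1\,|\,2)$ and $(13\,|\,\varnothing)$. Consecutive pairs meet in complementary sets. We shall build permutations from such pairs, without at first requiring disjointness.

\begin{definition}[Domino]
A \emph{domino} is an unordered pair of possibly equal subsets of $[m]$, called its \emph{halves}, whose sizes add up to $m-1$. Its \emph{overlap} is the number of elements that lie in both halves.
\end{definition}

\begin{definition}[Balanced list]
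Given a list of dominoes, with repetitions allowed, let $f(A)$ be the number of halves equal to $A$. The list is \emph{balanced} if
\begin{enumerate}[label=\textup{(B\arabic*)},leftmargin=3.5em]
  \item\label{B1} exactly $2\ell$ halves have size $k$, for each $0\le k\le m-1$;
  \item\label{B2} $|f(A)-f(B)|\le1$ whenever $|A|=|B|$;
  \item\label{B3} $f(A)=f(\co A)$ whenever $0<|A|<m$.
\end{enumerate}
\end{definition}

\section{Analysis of decision trees}

We first state the main theorem, on stumps, and read off their VC dimension. We then record the bounds of \citet{leboeuf2020} for larger trees, which need only the easy inequality~\eqref{eq:upper}.

\subsection{The class of decision stumps}

\begin{theorem}[The 2-partitioning function of decision stumps]\label{thm:stumps}
For all $m,\ell\ge1$, the class $T$ of decision stumps on $\ell$ real-valued features satisfies
\[
  \pi^2_T(m)=\frac12\sum_{k=1}^{m-1}\min\left\{2\ell,\binom mk\right\}.
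\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stumps}, where we show that a balanced list of least total overlap has no overlap at all and splits into $\ell$ permutations.
\end{proof}

This statement contains the inequality and the three equality cases of \citet[Theorem~7]{leboeuf2020}, as well as their conjecture.

\begin{corollary}[Growth function and VC dimension of decision stumps]
With $n$ labels, the class $T$ of decision stumps on $\ell$ real-valued features has growth function
\[
  \tau_T(m)=n+\binom n2\sum_{k=1}^{m-1}\min\left\{2\ell,\binom mk\right\}.
\]
Its VC dimension is $\max\big\{d: \binom{d}{\lfloor d/2\rfloor}\le2\ell\big\}$.
\end{corollary}

\begin{proof}
There are $n$ constant labelings, and each realized partition into two parts gives $n(n-1)$ others. For $n=2$, the total equals $2^m=2+\sum_{k=1}^{m-1}\binom mk$ exactly when no binomial coefficient $\binom mk$ exceeds $2\ell$.
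\end{proof}

\subsection{Extension to general decision tree classes}

The next two statements are Theorem~9 and Corollary~10 of \citet{leboeuf2020}, the latter with an explicit constant. They play no role in the proof of Theorem~\ref{thm:stumps}, and we include them for completeness.

\begin{theorem}[Recursive bound for decision trees]\label{thm:trees}
Let $T$ be a tree class on $\ell$ real-valued features, with left and right subtree classes $T_l$ and $T_r$. If $m\le L_T$, then $\pi^c_T(m)$ is the number of all partitions of $[m]$ into $c$ parts. If $m>L_T$, then
\[
  \pi^c_T(m)\le 2^{-\delta}\sum_{k=L_{T_l}}^{m-L_{T_r}}\min\left\{2\ell,\tbinom mk\right\}
  \sum_{\substack{1\le a,b\le c\\ a+b\ge c}}\tbinom a{c-b}\tbinom b{c-a}(a+b-c)!\;\pi^a_{T_l}(k)\,\pi^b_{T_r}(m-k),
\]
where $\delta=1$ if $T_l=T_r$ and $\delta=0$ otherwise.
\end{theorem}

\begin{theorem}[VC dimension of decision trees]\label{thm:vc}
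A tree class $T$ with $N\ge1$ internal nodes on $\ell$ real-valued features satisfies $\vcdim T\le2N\log_2(16N\ell)$.
\end{theorem}

Both proofs are in Appendix~\ref{app:trees}. The first follows the original decomposition at the root, shortened by counting the sets sent to the left instead of unordered splits. The second is the standard count of the rules available at each node.

\section{Conclusion}

By cutting permutations into dominoes, we have determined the 2-partitioning function of decision stumps for all sample sizes and all numbers of features. One exchange argument takes the place of the cyclic construction, the tables, the Hamiltonian cycles and Hall's theorem. For larger trees, the recursive bound may count a partition several times, and we have not attempted to find the exact values.

\appendix

\section{Proof of Theorem~\ref{thm:stumps}}
\label{app:stumps}

By~\eqref{eq:ends} and~\eqref{eq:upper}, it suffices to find $\ell$ permutations for which~\eqref{eq:upper} is an equality for all $1\le k\le m-1$. There are three parts: 1) a balanced list exists, 2) some balanced list has no overlap, and 3) such a list gives the required permutations.

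\subsection{Proof of part 1: a balanced list exists}

For each $1\le k\le m/2$, run cyclically through the partitions of $[m]$ into two parts of sizes $k$ and $m-k$. Stop after $2\ell$ terms if $k<m/2$, and after $\ell$ terms if $k=m/2$. Write down both parts of every term, and finally add $2\ell$ copies of $\varnothing$. These sets have the multiplicities required by \ref{B1}--\ref{B3}. To form dominoes, pair the sets of size $k$ arbitrarily with those of size $m-1-k$. If the two sizes coincide, pair the $2\ell$ sets among themselves.

\subsection{Proof of part 2: some balanced list has no overlap}

Take a balanced list of least total overlap, and suppose that some element $u$ lies in both halves of a domino $P$. The sizes of these halves add up to $m-1$, so some element $v$ lies in neither. Write $A^*$ for the image of a set $A$ under the transposition of $u$ and $v$. Call a half a \emph{$u$-half} if it contains $u$ but not $v$, and a \emph{$v$-half} if it contains $v$ but not $u$.

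\medskip\noindent\textbf{Step 1.}
We link the $u$-halves of the list one-to-one with its $v$-halves.

First, for each set $A$ containing $u$ but not $v$, link as many copies of $A$ as possible to distinct copies of $A^*$. Now let $C$ be a set containing exactly one of $u$ and $v$. By~\ref{B2}, one copy of $C$ is left over if $f(C)=f(C^*)+1$, and none is left over otherwise. By~\ref{B3}, and since $*$ commutes with complementation, a copy of $C$ is left over if and only if a copy of $\co C$ is. One of these two is a $u$-half and the other is a $v$-half, and we link them.

To \emph{flip} a link is to apply $*$ to the two halves that it joins, leaving each in its own domino. Flipping a link of the first kind does not change $f$. Flipping a link of the second kind interchanges the values of $f$ at $C$ and $C^*$, and likewise at their complements. No other link of the second kind involves these four sets, since $C^*$ and its complement have no copy left over. Hence the list stays balanced when any set of links is flipped.

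\medskip\noindent\textbf{Step 2.}
We find a set of links whose flipping lowers the total overlap.

View each link as an arc from the domino of its $u$-half to the domino of its $v$-half, with loops and parallel arcs allowed. Say that a domino has \emph{type} $(p,q)$ if $p$ of its halves contain $u$ and $q$ of its halves contain $v$. Its out-degree minus its in-degree is then $p-q$. The domino $P$ has two outgoing arcs and no incoming arc. Starting at $P$, follow unused arcs until this is no longer possible. The walk stops at a domino $Q\ne P$ whose in-degree exceeds its out-degree, so $Q$ has type $(0,1)$, $(1,2)$ or $(0,2)$.

Flip all the links of this walk. Each flip turns a $u$ into a $v$ at the tail of its arc, and a $v$ into a $u$ at the head. The walk enters every domino other than $P$ and $Q$ as often as it leaves it, so the only changes of type are
\[
  P:\ (2,0)\to(1,1),
  \qquad
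  Q:\ (0,1)\to(1,0),\quad (1,2)\to(2,1)\quad\text{or}\quad(0,2)\to(1,1).
\]
The contribution of $u$ and $v$ to the overlap of a domino is the number of 2's in its type, and no other element has moved. Thus the overlap of $P$ decreases and no overlap increases. This contradicts minimality, so the list has no overlap.

\subsection{Proof of part 3: the dominoes form permutations}

Take a balanced list without overlap. By~\ref{B1}, the set $A_0=\varnothing$ is a half. Given a half $A_{j-1}$ of size $j-1$, let $A_j$ be the complement of the other half of its domino. The two halves are disjoint, so $A_j=A_{j-1}\cup\{\sigma_j\}$, where $\sigma_j$ is the unique element missing from that domino. If $j<m$, then $A_j$ is also a half by~\ref{B3}, and we continue.

This produces a permutation $[\sigma_1\ \cdots\ \sigma_m]$ from $m$ dominoes, which are distinct because they miss different elements. Their halves are two empty sets and the complementary pairs $A_j,\co{A_j}$ for $1\le j\le m-1$, all of which are ends of the permutation. Removing these dominoes therefore preserves~\ref{B3}, and leaves~\ref{B1} true with $\ell-1$ in place of $\ell$. We used only these two properties and the absence of overlap, so we can repeat the process. We obtain $\ell$ permutations such that every half of the original list is an end of one of them.

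Finally, fix $1\le k\le m-1$. By~\ref{B2}, either every $k$-set is a half of the original list, or its $2\ell$ halves of size $k$ are all different. In both cases $e_k\ge\min\{2\ell,\binom mk\}$, as required. \qed

\section{Proofs of Theorems~\ref{thm:trees} and~\ref{thm:vc}}
\label{app:trees}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Passing to the rank sample loses no partition, so assume that no feature has ties. A tree with $L$ leaves can then send any set of at most $L$ examples to distinct leaves: let the root give each subtree no more examples than it has leaves, and use induction. It can therefore realize every partition of such a set, which settles the case $m\le L_T$.

Let $m>L_T$, consider a realized partition into $c$ parts, and let $A$ be the set that the root sends to the left. If $|A|<L_{T_l}$, move the threshold until $|A|=L_{T_l}$. The partition can still be realized, since the left subtree can label its examples arbitrarily and the right subtree has only lost examples. The case $|\co A|<L_{T_r}$ is symmetric, so we may assume $L_{T_l}\le|A|\le m-L_{T_r}$.

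By~\eqref{eq:upper}, there are at most $\min\{2\ell,\binom mk\}$ choices of $A$ of size $k$. The partition restricts to a partition of $A$ into $a$ parts and a partition of $\co A$ into $b$ parts, where $1\le a,b\le c\le a+b$. There are at most $\pi^a_{T_l}(k)\,\pi^b_{T_r}(m-k)$ choices for these restrictions. The partition is recovered by merging $a+b-c$ parts of the first with as many parts of the second, which can be done in $\binom a{c-b}\binom b{c-a}(a+b-c)!$ ways. Summing gives the bound without the factor $2^{-\delta}$. If $T_l=T_r$, negating the root's rule and swapping the subtrees shows that each partition counted for $A$ is counted again for $\co A$, so the sum may be halved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
On a sample of size $m$, the rules select at most $2\ell(m-1)+2\le2\ell m$ different sets. With two labels and $N+1$ leaves, this gives $\tau_T(m)\le2^{N+1}(2\ell m)^N\le(8\ell m)^N$. Suppose that $\tau_T(m)=2^m$, and put $s=m/(2N)$. Then $2^{2s}\le16N\ell s\le16N\ell\,2^s$, so $s\le\log_2(16N\ell)$.
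\end{proof}

\end{document}
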